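\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cO{\mathcal{O}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\iu{\mathrm{i}}
\newcommand\Lsp{L_{\mathrm{SPIFE}}}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\re{Re}

\begin{document}

\title[A fast exact inverse of the ADRT]{A fast exact inverse of the ADRT with noise amplification $\cO(N^{\log\log N})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The approximate discrete Radon transform (ADRT) sums an $N\times N$ image, $N=2^n$, along dyadic digital lines. We construct a linear left inverse of the four-quadrant ADRT that takes $\cO(N^2\log N)$ arithmetic operations and has Euclidean operator norm $\cO(N^{\log\log N})$. The spectral pseudo-inverse of Li, Otness, Ren, and Rim takes $\cO(N^2\log^2N)$ operations, and we show that its norm is at least $N^{(1-o(1))\log N}$. Our construction rests on a Fourier slice theorem for digital lines with an error bound in operator norm. A truncated version has norm $\cO(N^{-1/2})$, at the price of an error controlled by the part of the image at frequencies above $2/\log N$. No exact left inverse has so small a norm: we prove that the least singular value of the ADRT is $\cO(N^{3/7})$.
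\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A function on the plane can be recovered from its line integrals with a mild loss of accuracy when all directions are available, and with a severe loss when some are missing \cite{Natterer}. The approximate discrete Radon transform (ADRT) \cite{Brady,GD} replaces the integrals by sums over digital lines, grouped by direction into four quadrants. This paper shows how to combine the quadrants in an exact inverse that is as fast as the forward transform and has a proved stability bound.

Throughout, $N=2^n$ with $n\ge2$, logarithms are to base two, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. A digital line $D_n(h,s)$ with offset $h$ and slope $0\le s<N$ is built from lines in the left and right halves of the image,
\begin{equation}\label{eq:lines}
\begin{aligned}
D_n(h,2t)&=D^{(L)}_{n-1}(h,t)\cup D^{(R)}_{n-1}(h+t,t),\\
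D_n(h,2t+1)&=D^{(L)}_{n-1}(h,t)\cup D^{(R)}_{n-1}(h+t+1,t),
\end{aligned}
\end{equation}
starting from single pixels. The sums of $x\in\RR^{N\times N}$ over these lines form the \emph{single-quadrant ADRT}. The \emph{full ADRT} $R^nx$ consists of the single-quadrant transforms of four flipped and transposed copies of $x$. It is computed in $\cO(N^2\log N)$ operations through the factorization $R^n=S_{(n)}\cdots S_{(1)}$ given by \eqref{eq:lines}.

If $L$ is a linear left inverse of $R^n$, then $L(R^nx+\nu)=x+L\nu$, so $\|L\|$ is the worst-case amplification of noise. Li, Otness, Ren, and Rim \cite{LORR} found a spectral decomposition of each $S_{(m)}$. From it they obtained a left inverse $\Lsp$, called SPIFE, of cost $\cO(N^2\log^2N)$. They observed that it loses accuracy quickly as $N$ grows, and they asked for a way to stabilize it. The earlier single-quadrant inverse \cite{Rim20} costs $\cO(N^2\log N)$ and is also highly unstable \cite{Oliva}.

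The main result of this work (Thm.~\ref{thm:main}) is an explicit linear map $L^n$, of cost $\cO(N^2\log N)$, such that
\begin{equation}\label{eq:main}
L^nR^n=\Id,\qquad \|L^n\|\le56\,N^{\log\log N}.
\end{equation}
For comparison, we prove (Thm.~\ref{thm:spife}) that
\[
\|\Lsp\|\ge N^{(1-o(1))\log N},
\]
and that the same holds for every single-quadrant inverse. Thus SPIFE can lose about $\log^2N$ bits of the accuracy of the data, whereas $L^n$ loses at most $\log N\log\log N+6$. A similar bound holds for rounding errors (Cor.~\ref{cor:float}). We also bound the least singular value from both sides, with an absolute constant $C$:
\begin{equation}\label{eq:sigma}
\tfrac1{56}\,N^{-\log\log N}\le\sigma_{\min}(R^n)\le C\,N^{3/7}.
\end{equation}
The best earlier lower bound that we know is $N^{-(1+o(1))\log N}$, obtained by multiplying the least singular values of the levels in \cite{LORR}.

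The construction treats two ranges of frequencies differently. Above $2/\log N$ we invert the levels one at a time. Below $2/\log N$ we show that the data of the four quadrants sample the Fourier transform of the image, up to an operator of norm less than one. Iterating this relation on a sequence of growing bands damps the large low-frequency errors of the level-wise inverse. Each step preserves exactness, so a fixed number of steps gives an exact inverse.

The closest later work is that of Rim \cite{Rim26}. He constructs oblique inverses whose cost at fixed precision is $\cO(N^{5/2}\log^{3/2}N/\sigma_{\min}(R^n))$. His experiments for $N\le256$ indicate that they amplify noise nearly as little as the Moore--Penrose inverse, which is far less than \eqref{eq:main} guarantees, and that $\sigma_{\min}(R^n)\sim N^{1/4}$. These two findings are numerical. Our bounds are unconditional, and by \eqref{eq:sigma} his cost bound is at least of order $N^{2+1/14}$.

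We take from \cite{Rim26} the factorization of a quadrant at a fixed frequency (Lem.~\ref{lem:butterfly}). Our initial guess is a version of the cone-weighted combinations of exact inverses that were found there to be unstable. The logarithmic deviation of digital lines from straight lines is studied in \cite{KE,SK}. Reading Fourier coefficients off the nearest slope is the classical direct Fourier method \cite{Natterer}. We bound its error by the power series device of Duffin and Eachus \cite{DE}, applied to the binary digits of the column index. The coarse-to-fine schedule follows the pattern of full multigrid, which Press \cite{Press} applied to the ADRT.

Press conjectured the existence of an iterative inverse of cost $\cO(N^2\log^qN)$ with $2\le q\le3$. The strong form of this question in \cite{LORR} asks for the Moore--Penrose inverse, and we do not settle it. Nor do we prove a bound on $\|L^n\|$ that is polynomial in $N$. If one accepts an error controlled by the content of the image above frequency $2/\log N$, then Thm.~\ref{thm:band} reaches tolerance $\varepsilon$ from arbitrary data in $\cO(N^2\log(N/\varepsilon))$ operations, with noise amplification $\cO(N^{-1/2})$.

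\section{Notations, preliminaries, and outline}

\subsection{Notation and preliminaries}

We write $[m]=\{0,\dots,m-1\}$, and $j=\sum_{k\in[n]}j_k2^k$ for the binary expansion of $j\in[N]$. Images are extended by zero outside $[N]^2$. The letters $C,c$ denote positive absolute constants. We count complex arithmetic operations, with the $4N$-th roots of unity and the normalizing constants tabulated.

For a slope $s\in[N]$ set
\[
t_k=\lfloor2^ks/N\rfloor,\qquad w_k(s)=t_{k+1}-t_k,\qquad d_s(j)=\sum_{k\in[n]}j_kw_k(s).
\]
The closed form in the next lemma is known; see \cite{KE,LRR} and \cite[Lem.~2.1]{Rim26}.

\begin{lemma}\label{lem:lines}
We have $D_n(h,s)=\{(h+d_s(j),j):j\in[N]\}$. Moreover,
\begin{enumerate}
\item[(i)] $\sum_kw_k(s)=s$, $d_s(N-1-j)=s-d_s(j)$, and $d_s$ is nondecreasing;
\item[(ii)] $|w_k(s)-2^k\tau|\le\frac12$ for all $k\in[n]$ whenever $s\le N\tau\le s+1$;
\item[(iii)] if $s\ne0$, then $w_k(s)=1$ for some $k\in[n]$.
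\end{enumerate}
\end{lemma}

\begin{proof}
We have $t_0=0$, $t_n=s$, and $t_k=\lfloor t_{k+1}/2\rfloor$, so $w_k=\lceil t_{k+1}/2\rceil$. By \eqref{eq:lines}, both halves of a line of slope $t_{k+1}$ have slope $t_k$, and the right half is raised by $w_k$. This gives the closed form.

The first identity in (i) is a telescoping sum, and the second follows by complementing the digits of $j$. If $j+1$ is an odd multiple of $2^k$, then $d_s(j+1)-d_s(j)=t_{k+1}-2t_k\in\{0,1\}$. For (ii), both $2w_k$ and $2^{k+1}\tau$ lie in $[t_{k+1},t_{k+1}+1]$. For (iii), take the least $k$ with $t_{k+1}\neq0$.
\end{proof}

For a sign $q=\pm1$ define
\[
R_qx(h,s)=\sum_{j\in[N]}x\bigl(h+q\,d_s(j),j\bigr),
\]
where $h$ runs over the $N+s$ consecutive offsets at which the line meets the image. Thus $R_+$ is the single-quadrant ADRT. By Lem.~\ref{lem:lines}(i), the entries at $(h,s)$ of quadrants I--IV in \cite[Def.~2.1]{LORR} are, in order,
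\[
R_-x^\top(N{-}1{-}h,s),\quad R_-x(N{-}1{-}h,s),\quad R_+x(h,s),\quad R_+x^\top(N{-}1{-}h{-}s,s).
\]
After a permutation of the data we may therefore write
\[
R^nx=(R_+x,\;R_-x,\;R_+x^\top,\;R_-x^\top).
\]
General data of this shape, in the range or not, are written $b=(b_+,b_-,b'_+,b'_-)$.

Let $\Lambda=\{\pi a/N:a\in\ZZ,\ -N<a\le N\}$. On sequences supported in a given set of at most $2N$ consecutive integers, the map
\[
\hat g(\omega)=(2N)^{-1/2}\sum_hg(h)e^{-\iu\omega h},\qquad\omega\in\Lambda,
\]
is an isometry. We denote it by $F$ when that set is $[N]$, so $F^*F=\Id$. Data are transformed in the offset only, which gives $\hat b_q(\omega,s)$ and $\hat b'_q(\omega,s)$. Images are transformed in both variables by the isometry $\cF=F\otimes F$, and we write $\hat x=\cF x\in\CC^{\Lambda\times\Lambda}$.

The \emph{band of radius $\rho$} is the set of $(\omega,\eta)\in\Lambda^2$ with $\max(|\omega|,|\eta|)\le\rho$. The coordinate projection onto it is $P_\rho$. We also split $\Lambda^2$ into
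\[
\Gamma=\{(\omega,\eta):|\eta|\le|\omega|\},\qquad\Gamma'=\{(\omega,\eta):|\eta|>|\omega|\}.
\]
The operators $H$, $G$, and $E$ below take values in $\CC^{\Lambda\times\Lambda}$, and we give their formulas on $\Gamma$ only. The value at $(\omega,\eta)\in\Gamma'$ is obtained by evaluating the same formula at $(\eta,\omega)$, with $b'_q$ in place of $b_q$, or $X^\top$ in place of $X$. Since $\cF(x^\top)=\hat x^\top$, the arguments for $\Gamma$ apply to $\Gamma'$ as well.

\subsection{Outline}

Sec.~\ref{sec:high} gives an exact inverse and bounds it outside a band. Sec.~\ref{sec:slice} proves the slice theorem that is used inside the band. The two are combined in Sec.~\ref{sec:inverse}. Sec.~\ref{sec:lower} contains the lower bounds on the norms of SPIFE and of arbitrary left inverses.

\section{Inversion of single-quadrant levels}\label{sec:high}

Define $A_\omega\in\CC^{N\times N}$ by $A_\omega(s,j)=e^{\iu\omega d_s(j)}$. The vector $F^*\hat x(\omega,\cdot)$ is the transform of $x$ in the row index alone. Substituting $i=h+q\,d_s(j)$ in the sum over $h$ gives
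\begin{equation}\label{eq:fiber}
\widehat{R_qx}(\omega,\cdot)=A_{q\omega}F^*\hat x(\omega,\cdot).
\end{equation}
We will use the decreasing function
\[
\gamma(\rho)=\bigl(2\sin(\rho/4)\bigr)^{-n},\qquad0<\rho\le\pi.
\]

\begin{lemma}[{\cite[Lem.~3.1, Prop.~3.3]{Rim26}}]\label{lem:butterfly}
Let $|\omega|\le\pi$. Then $A_\omega$ is a product of $n$ factors, each of which is, up to permutations, a direct sum of $2\times2$ blocks with singular values $2\cos(\omega/4)$ and $2\sin(|\omega|/4)$. Hence $A_\omega$ can be applied in $\cO(N\log N)$ operations. If $\omega\ne0$, so can $A_\omega^{-1}$, and $\|A_\omega^{-1}\|\le\gamma(|\omega|)$.
\end{lemma}

\begin{proof}
Put $z=e^{\iu\omega}$. A shift of the offset by $t$ becomes multiplication by $z^t$. One step of \eqref{eq:lines} therefore maps the left and right sums of slope $t$ to the sums of slopes $2t$ and $2t+1$ by
\[
\begin{bmatrix}1&z^t\\1&z^{t+1}\end{bmatrix}.
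\]
The Gram matrix of this block has eigenvalues $2\pm|1+z|=2\pm2\cos(\omega/2)$.
\end{proof}

We recover each Fourier coefficient from a quadrant whose offset frequency is the larger of $|\omega|$ and $|\eta|$. On $\Gamma$, set
\[
(Hb)(\omega,\eta)=
\begin{cases}
\bigl(FA_\omega^{-1}\hat b_+(\omega,\cdot)\bigr)(\eta)&\text{if }\omega\ne0,\\
(2N)^{-1/2}\,\hat b_+(0,0)&\text{if }\omega=\eta=0.
\end{cases}
\]

\begin{corollary}\label{cor:H}
The map $H$ costs $\cO(N^2\log N)$ operations and satisfies $HR^nx=\hat x$. For all data $b$ and $0<\rho\le\pi$,
\[
|(Hb)(0,0)|\le\|b\|,\qquad\|(\Id-P_\rho)Hb\|\le\gamma(\rho)\|b\|.
\]
\end{corollary}

\begin{proof}
The cost follows from the fast Fourier transform (FFT) and Lem.~\ref{lem:butterfly}. The identity follows from \eqref{eq:fiber}; at the origin, note that all entries of $A_0$ equal one. The first inequality is immediate. Points of $\Gamma$ outside the band have $|\omega|>\rho$, so they contribute at most $\gamma(\rho)^2\|b_+\|^2$ to $\|(\Id-P_\rho)Hb\|^2$. Likewise, $\Gamma'$ contributes at most $\gamma(\rho)^2\|b'_+\|^2$.
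\end{proof}

\section{A cross-quadrant Fourier slice theorem}\label{sec:slice}

At the lowest nonzero frequency, $\gamma$ has size $N^{(1-o(1))\log N}$. We now obtain the low frequencies in a second way, which involves no inversion.

Let $(\omega,\eta)\in\Gamma$. Write $\eta=-q\tau\omega$ with $q=\pm1$ and $\tau\in[0,1]$, taking $q=1$ and $\tau=0$ if $\eta=0$. Assign to this frequency the slope and the phase
\[
s=\min(\lfloor N\tau\rfloor,N-1),\qquad\zeta=\exp\bigl(-\tfrac\iu2(q\omega s+(N-1)\eta)\bigr).
\]

\begin{definition}\label{def:GE}
For data $b$ and an array $X\in\CC^{\Lambda\times\Lambda}$, the sampling operator $G$ and the defect operator $E$ are given on $\Gamma$ by
\begin{align*}
(Gb)(\omega,\eta)&=(2N)^{-1/2}\zeta\,\hat b_q(\omega,s),\\
(EX)(\omega,\eta)&=(2N)^{-1/2}\zeta\,(A_{q\omega}f_\omega)(s)-(Ff_\omega)(\eta),\qquad f_\omega=F^*X(\omega,\cdot).
\end{align*}
\end{definition}

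\begin{theorem}[Slice theorem for digital lines]\label{thm:slice}
Every image $x$ satisfies
\begin{equation}\label{eq:slice}
GR^nx=\hat x+E\hat x.
\end{equation}
For $0<\rho\le1$ we have
\[
\|P_\rho G\|\le(2N)^{-1/2},\qquad\|P_\rho E\|\le\sqrt2\,\bigl(e^{n\rho/4}-1\bigr).
\]
In particular, $\|P_\rho E\|<0.92<\frac{12}{13}$ when $\rho\le2/n$. The array $Gb$ can be computed in $\cO(N^2\log N)$ operations, and the entries of $EX$ in the band of radius $\rho$ in $\cO((1+\rho N)N\log N)$ operations.
\end{theorem}

\begin{proof}
For $X=\hat x$ we have $Ff_\omega=\hat x(\omega,\cdot)$, so \eqref{eq:slice} follows from \eqref{eq:fiber}.

To bound $G$, fix $q$ and $0<|\omega|\le1$. Distinct values of $\eta$ give values of $N\tau$ that differ by at least $\pi/|\omega|>1$. Since $s\le N\tau\le s+1$, they give distinct slopes. The only point of $\Gamma$ with $\omega=0$ is the origin, and $\Gamma'$ uses the other two quadrants. Hence $P_\rho G$ reads each entry of the transformed data at most once, and $\|P_\rho G\|\le(2N)^{-1/2}$.

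To bound $E$, fix $\omega$. For $|\eta|\le|\omega|$ and $k\in[n]$ put
\[
\alpha_k(\eta)=\tfrac12q\omega\bigl(w_k(s)-2^k\tau\bigr),\qquad r_k(j)=2j_k-1\in\{\pm1\}.
\]
Lem.~\ref{lem:lines} gives $|\alpha_k(\eta)|\le|\omega|/4$ and $\zeta=\exp(-\iu\sum_k\alpha_k(\eta))$. Also $q\omega d_s(j)=-\eta j+2\sum_kj_k\alpha_k(\eta)$. Therefore
\[
\zeta\,e^{\iu q\omega d_s(j)}=e^{-\iu\eta j}\exp\Bigl(\iu\sum_{k\in[n]}\alpha_k(\eta)r_k(j)\Bigr).
\]
Expanding the last exponential separates the variables $\eta$ and $j$:
\[
(EX)(\omega,\eta)=\sum_{p\ge1}\frac{\iu^p}{p!}\sum_{k_1,\dots,k_p\in[n]}\alpha_{k_1}(\eta)\cdots\alpha_{k_p}(\eta)\,F\bigl[r_{k_1}\cdots r_{k_p}f_\omega\bigr](\eta).
\]
Both $F$ and multiplication by $r_k$ preserve norms. So each of the $n^p$ terms of the inner sum has norm at most $(|\omega|/4)^p\|f_\omega\|$ as a function of $\eta$. Since $\|f_\omega\|\le\|X(\omega,\cdot)\|$,
\[
\sum_{|\eta|\le|\omega|}|(EX)(\omega,\eta)|^2\le\bigl(e^{n|\omega|/4}-1\bigr)^2\|X(\omega,\cdot)\|^2.
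\]
Summing over $|\omega|\le\rho$ and adding the same estimate for $\Gamma'$ proves the bound on $P_\rho E$. For the numerical value, $\sqrt2(e^{1/2}-1)=0.917\ldots$.

Finally, $Gb$ requires $4N$ FFTs. The entries of $EX$ in the band require $f_\omega$, $Ff_\omega$, and $A_{\pm\omega}f_\omega$ for the $\cO(1+\rho N)$ frequencies $|\omega|\le\rho$, and the same quantities for $X^\top$. Each costs $\cO(N\log N)$.
\end{proof}

\section{A stabilized inverse of $R^n$}\label{sec:inverse}

\subsection{The exact inverse}

Given data $b$, an \emph{update of radius $\rho$} replaces an array $X$ by
\[
X_{\mathrm{new}}=(\Id-P_\rho)X+P_\rho(Gb-EX).
\]
Suppose $b=R^nx+\nu$, and let $Y=X-\hat x$ be the error. By \eqref{eq:slice},
\begin{equation}\label{eq:error}
Y_{\mathrm{new}}=(\Id-P_\rho)Y+P_\rho(G\nu-EY).
\end{equation}

\begin{definition}\label{def:L}
Let $\rho_m=2^{1-m}/n$. The image $L^nb$ is computed as follows.
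\begin{enumerate}
\item Compute $Gb$, and set $X=Hb$.
\item For $m=n-1,n-2,\dots,0$, perform $9(n+1)$ updates of radius $\rho_m$. We call this stage $m$.
\item Return $\re\cF^*X$.
\end{enumerate}
\end{definition}

We state the error estimate in a form that will also cover rounding.

\begin{lemma}\label{lem:stages}
Let $\delta\ge0$. Suppose an array $Y$ is modified according to the schedule in Def.~\ref{def:L}, and that
\begin{enumerate}
\item[(a)] initially $|Y(0,0)|\le\delta$ and $\|(\Id-P_\rho)Y\|\le\delta\gamma(\rho)$ for all $0<\rho\le1$;
\item[(b)] each update of radius $\rho$ leaves $(\Id-P_\rho)Y$ unchanged and satisfies
$\|P_\rho Y_{\mathrm{new}}\|\le\delta+\frac{12}{13}\|Y\|$.
\end{enumerate}
Then the final array satisfies $\|Y\|\le56\,n^n\delta$.
\end{lemma}

\begin{proof}
Write $\gamma_m=\gamma(\rho_m)$. Then $\gamma_m\ge1$ because $\rho_m\le1$, and $\gamma_{m+1}\le2^n\gamma_m$ because $\sin2\theta\le2\sin\theta$ for $0\le\theta\le\pi$. Let $\cE_n$ be the initial value of $\|Y\|$, and $\cE_m$ its value after stage $m$. We claim that
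\begin{equation}\label{eq:claim}
\cE_m\le54\,\delta\gamma_m,\qquad m=n,n-1,\dots,0.
\end{equation}
Since $\rho_n<\pi/N$, the band of radius $\rho_n$ contains only the origin. So (a) gives $\cE_n\le\delta+\delta\gamma_n$, which is the case $m=n$.

Now consider stage $m$. No entry outside the band of radius $\rho_m$ has been changed, so $\|(\Id-P_{\rho_m})Y\|\le\delta\gamma_m$ throughout the stage. By (b), the number $y=\|P_{\rho_m}Y\|$ satisfies
\[
y_{\mathrm{new}}\le\delta+\tfrac{12}{13}(y+\delta\gamma_m)\le2\delta\gamma_m+\tfrac{12}{13}y.
\]
At the start of the stage $y\le\cE_{m+1}$. As $(12/13)^9<\frac12$, at its end $y\le26\delta\gamma_m+2^{-n-1}\cE_{m+1}$. By induction,
\[
\cE_m\le27\delta\gamma_m+2^{-n-1}\cdot54\,\delta\gamma_{m+1}\le54\,\delta\gamma_m.
\]
This proves \eqref{eq:claim}. It remains to use $\sin\theta\ge\theta-\theta^3/6$ and Bernoulli's inequality:
\[
\gamma_0=\Bigl(2\sin\frac1{2n}\Bigr)^{-n}\le n^n\Bigl(1-\frac1{24n^2}\Bigr)^{-n}\le\frac{48}{47}\,n^n.\qedhere
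\]
\end{proof}

\begin{theorem}[Fast stabilized inverse]\label{thm:main}
Let $N=2^n$ with $n\ge2$. The map $L^n$ is linear and can be applied in $\cO(N^2\log N)$ operations. For every $x\in\RR^{N\times N}$ and every real perturbation $\nu$ of the data,
\[
\|L^n(R^nx+\nu)-x\|\le56\,N^{\log\log N}\|\nu\|.
\]
In particular, \eqref{eq:main} and the lower bound in \eqref{eq:sigma} hold.
\end{theorem}

\begin{proof}
Each step is linear and the schedule does not depend on the data. Steps (1) and (3) cost $\cO(N^2\log N)$. An update writes only the entries in its band. By Thm.~\ref{thm:slice} and $\sum_m\rho_m\le4/n$, step (2) costs at most
\[
Cn\sum_{m\in[n]}(1+\rho_mN)Nn\le C\,(Nn^3+4N^2n)=\cO(N^2\log N).
\]

By Cor.~\ref{cor:H}, the initial error is $Y=H\nu$, and it satisfies (a) of Lem.~\ref{lem:stages} with $\delta=\|\nu\|$. All radii are at most $2/n$, so \eqref{eq:error} and Thm.~\ref{thm:slice} give (b). The output differs from $x$ by $\re\cF^*Y$, which has norm at most $\|Y\|$. The estimate follows because $n^n=N^{\log\log N}$.

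Taking $\nu=0$ gives $L^nR^n=\Id$, and taking $x=0$ bounds $\|L^n\|$. Finally, $\|x\|\le\|L^n\|\,\|R^nx\|$ for all $x$.
\end{proof}

The intermediate arrays in Def.~\ref{def:L} can be very large, but the updates also damp the rounding errors that this causes. We use the standard model of floating point arithmetic \cite[Ch.~2--3]{Higham} with unit roundoff $u$. We assume that there is no overflow or underflow, and that scalar coefficients are stored with relative error $\cO(u)$.

\begin{corollary}\label{cor:float}
In this model, let $u\le c/(N\log N)$, and let $\tilde x$ be the computed output of Def.~\ref{def:L} for the input $b=R^nx+\nu$. Then
\[
\|\tilde x-x\|\le C\,N^{\log\log N}\bigl(\|\nu\|+uN\log N\,\|x\|\bigr).
\]
\end{corollary}

\begin{proof}
Suppose $B$ is, up to permutations, a direct sum of blocks of size at most $2\times2$. Then $Bv$ is computed with error at most $Cu\|B\|\|v\|$. A product of $\cO(n)$ such factors $B_i$ is therefore applied with error at most $Cnu\|v\|\prod_i\|B_i\|$. This covers the radix-two FFT, $A_\omega$, and $A_\omega^{-1}$. The products of the norms of their factors are at most $1$, $N$, and $\gamma(|\omega|)$, respectively.

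It follows that the transformed data carry a total error of at most $Cnu\|b\|$. Summing squares over the frequencies as in Cor.~\ref{cor:H}, the rounding error of $Hb$ is at most $Cnu\gamma(\rho)\|b\|$ outside the band of radius $\rho$, and at most $Cnu\|b\|$ at the origin.

Let $X$ now be the computed array and $Y=X-\hat x$. The rounding error of an update is confined to its band. Because of the factor $(2N)^{-1/2}$ in Def.~\ref{def:GE}, its norm is at most
\[
Cnu\bigl(\|b\|+\sqrt N\|X\|\bigr)\le Cnu\bigl(\|b\|+\sqrt N\|x\|\bigr)+Cnu\sqrt N\|Y\|.
\]
For small $c$, the coefficient of $\|Y\|$ is less than $\frac{12}{13}-0.92$. So Lem.~\ref{lem:stages} applies with $\delta=\|\nu\|+Cnu(\|b\|+\sqrt N\|x\|)$. Step (3) adds an error of at most $Cnu(\|x\|+\|Y\|)$. To finish, note that $\|b\|\le2N\|x\|+\|\nu\|$ by \eqref{eq:fiber} and $\|A_\omega\|\le N$.
\end{proof}

Thus $\log N\log\log N+\cO(\log(N/\varepsilon))$ bits of precision suffice to recover an image from its rounded ADRT with relative error $\varepsilon$.

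\subsection{A truncated inverse}

The factor $N^{\log\log N}$ comes from the frequencies just outside the band of radius $2/n$. It disappears if we reconstruct only the band.

\begin{theorem}\label{thm:band}
Starting from $X=0$, perform $J$ updates of radius $2/n$, and let $L^n_Jb=\re\cF^*X$. This takes $\cO(N^2\log N+JN^2)$ operations. For every real image $x$ and every real perturbation $\nu$,
\[
\|L^n_J(R^nx+\nu)-x\|\le13\,\|(\Id-P_{2/n})\hat x\|+\frac{10}{\sqrt N}\,\|\nu\|+\Bigl(\frac{12}{13}\Bigr)^J\|x\|.
\]
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:slice}, an update of radius $2/n$ costs $\cO(N^2)$. The initial error is $Y=-\hat x$, and its part outside the band keeps the norm $\beta=\|(\Id-P_{2/n})\hat x\|$. By \eqref{eq:error}, the number $y=\|P_{2/n}Y\|$ satisfies
\[
y_{\mathrm{new}}\le(2N)^{-1/2}\|\nu\|+\tfrac{12}{13}(y+\beta).
\]
After $J$ updates, $y\le13(2N)^{-1/2}\|\nu\|+12\beta+(12/13)^J\|x\|$. The error of the output is at most $y+\beta$.
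\end{proof}

\section{Lower bounds on noise amplification}\label{sec:lower}

\subsection{SPIFE and single-quadrant inverses}

We recall the form of SPIFE from \cite[Thms.~3.5, 5.1, 5.2]{LORR}. The single-quadrant ADRT factors as $R_+=S_n\cdots S_1$ with injective levels $S_m$. For $m\ge2$ one has $S_{(m)}=\Id_4\otimes S_m$, while $S_{(1)}$ applies $S_1$ to the four copies of the image. Tile the image by $2\times2$ cells, and let $M$ be the coordinate projection that keeps the first-level sums of two pixels in the same cell. Then $MS_{(1)}$ is injective. The last step of SPIFE solves this truncated system in the least squares sense, so
\begin{equation}\label{eq:spife}
\Lsp=\bigl(S_{(1)}^\top MS_{(1)}\bigr)^{-1}S_{(1)}^\top M\,S_{(2)}^\dagger\cdots S_{(n)}^\dagger,
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse.

Our test image uses the sign pattern that appears in the inverse of a point datum in \cite{LRR}. The same pattern was identified numerically as the least stable direction of $A_\omega$ in \cite[Sec.~3.3]{Rim26}.

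\begin{theorem}\label{thm:spife}
Let $\ell=\lfloor(N-1)/n\rfloor$. Every linear left inverse of $R_+$ has norm at least $\ell^n/N$, and
\[
\|\Lsp\|\ge\frac{\ell^n}{8N^2}=\bigl(\tfrac18-o(1)\bigr)N^{\log N-\log\log N-2}.
\]
\end{theorem}

\begin{proof}
Let $g$ be the $n$-fold convolution of the indicator function of $[\ell]$. It is nonnegative, is supported in $[0,n(\ell-1)]$, and has sum $\ell^n$. Write $|j|=\sum_kj_k$ and set
\[
x(i,j)=(-1)^{|j|}g(i-|j|),\qquad i\in\ZZ,\ j\in[N].
\]
This vanishes unless $0\le i\le n\ell<N$, so it is an $N\times N$ image. By the Cauchy--Schwarz inequality, $\|x\|=\sqrt N\|g\|\ge\ell^n$.

Let $U$ be the shift $Ug(h)=g(h+1)$. Summing over the digits of $j$ gives
\[
R_+x(\cdot,s)=\prod_{k\in[n]}\bigl(\Id-U^{w_k(s)-1}\bigr)g.
\]
For $s\ne0$ this is zero, by Lem.~\ref{lem:lines}(iii). For $s=0$ it is $(\Id-U^{-1})^ng$, the $n$-fold convolution of the sequence with entries $1$ at $0$ and $-1$ at $\ell$. Hence $0<\|R_+x\|\le2^n=N$, which proves the first claim.

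Now let $b=(R_+x,0,0,0)$. Since $S_m^\dagger S_m=\Id$,
\[
y:=S_{(2)}^\dagger\cdots S_{(n)}^\dagger b=(S_1x,0,0,0).
\]
Put $g'=(\Id-U^{-1})g$. For each even $j$, the entries of $S_1x$ of slopes zero and one are
\[
x(h,j)+x(h,j+1)=(-1)^{|j|}g'(h-|j|),\qquad x(h,j)+x(h+1,j+1)=0.
\]
The sums of slope zero are kept by $M$, and they run over disjoint pairs of pixels. Thus $My=y$, and
\[
\|S_{(1)}^\top My\|=\sqrt2\,\|y\|=\sqrt N\,\|g'\|\ge\sum_h|g'(h)|\ge2\max g\ge2\ell^n/N.
\]
The matrix $S_1$ has at most two ones in each row and column, so $\|S_1\|\le2$ and $\|S_{(1)}^\top MS_{(1)}\|\le16$. By \eqref{eq:spife}, $\|\Lsp b\|\ge\ell^n/(8N)$, while $\|b\|\le N$.
\end{proof}

For example, at $N=2^{12}$ the bounds give $\|\Lsp\|>10^{22}$ and $\|L^n\|<5\cdot10^{14}$.

\subsection{Arbitrary left inverses}

The noise amplification $\cO(N^{-1/2})$ of Thm.~\ref{thm:band} cannot be combined with exactness on all images. Rim \cite{Rim26} attributed the conditioning that he measured to aliasing near the offset frequency $2\pi/3$. At that frequency the line sums can be estimated with $3\times3$ matrices.

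\begin{theorem}\label{thm:upper}
We have $\sigma_{\min}(R^n)\le CN^{3/7}$. Hence every linear left inverse of $R^n$ has norm at least $cN^{-3/7}$.
\end{theorem}

\begin{proof}
Since $R^n$ is real, we may use a complex test image. Let $z=e^{2\pi\iu/3}$ and $r=\lceil4n/7\rceil$. Set $v_k=1$ for $k<r$ and $v_k=\iu$ for $k\ge r$, and define on $[N]^2$
\[
x(i,j)=z^iv(j),\qquad v(j)=\prod_{k\in[n]}v_k^{j_k}.
\]
Then $\|x\|=N$. We show that each quadrant of $R^nx$ has norm $\cO(N^{1+3/7})$.

Extend $v$ by zero. In the transposed quadrants,
\[
R_qx^\top(h,s)=\sum_{i\in[N]}z^i\,v(h+q\,d_s(i)).
\]
The function $v$ is constant on dyadic intervals of length $2^r$, and $d_s$ is monotone. So this is a sum of at most $2^{n-r}$ unimodular multiples of sums of consecutive powers of $z$. Each of these has modulus at most one. A quadrant has fewer than $2N^2$ entries, so $\|R_qx^\top\|\le\sqrt2\,N^{1+3/7}$.

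In the other two quadrants, $R_qx(h,s)$ is $z^h$ times the sum of $z^{qd_s(j)}v(j)$ over the interval of $j$ where the line lies in the image. This interval is a disjoint union of dyadic intervals, at most two of each length. The sum over any dyadic interval of length $2^m$ has modulus
\[
a_m(s)=\prod_{k<m}\bigl|1+v_kz^{qw_k(s)}\bigr|.
\]
Hence $|R_qx(h,s)|\le2\sum_{m=0}^na_m(s)$.

Put $p_k(w)=\frac12|1+v_kz^{qw}|^2$, which depends only on $w$ modulo three. Each path $t_0=0,t_1,\dots,t_m$ with $t_{k+1}\in\{2t_k,2t_k+1\}$ comes from $2^{n-m}$ slopes, and $w_k=t_{k+1}-t_k$. Following $t_k$ modulo three gives
\[
\sum_{s\in[N]}a_m(s)^2=N\begin{bmatrix}1&0&0\end{bmatrix}Q_0\cdots Q_{m-1}\begin{bmatrix}1\\1\\1\end{bmatrix},
\quad
Q_k=\begin{bmatrix}p_k(0)&p_k(1)&0\\p_k(2)&0&p_k(1)\\0&p_k(2)&p_k(0)\end{bmatrix}.
\]
The characteristic polynomial of $Q_k$ is
\[
\bigl(\xi-p_k(0)\bigr)\bigl(\xi^2-p_k(0)\xi-2p_k(1)p_k(2)\bigr).
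\]
Here $p_k(1)p_k(2)=\frac14$ for all $k$, while $p_k(0)=2$ for $k<r$ and $p_k(0)=1$ for $k\ge r$. The two matrices that occur each have distinct eigenvalues, and their spectral radii are
\[
\lambda=1+\sqrt{3/2},\qquad\mu=\tfrac12(1+\sqrt3).
\]
Therefore $\sum_sa_m(s)^2\le CN\lambda^{\min(m,r)}\mu^{\max(m-r,0)}$. These bounds increase geometrically in $m$. There are fewer than $2N$ offsets for each slope, so the triangle inequality gives
\[
\|R_qx\|\le CN\bigl(\lambda^r\mu^{n-r}\bigr)^{1/2}\le C'N\bigl(\lambda^4\mu^3\bigr)^{n/14}.
\]
Finally, $\lambda^4\mu^3<24.5\cdot2.55<64$, and $64^{n/14}=N^{3/7}$.
\end{proof}

\section{Conclusion}

The full ADRT has an exact linear left inverse with the same order of cost as the forward transform and with norm $\cO(N^{\log\log N})$ (Thm.~\ref{thm:main}). SPIFE and all single-quadrant inverses have norm at least $N^{(1-o(1))\log N}$ (Thm.~\ref{thm:spife}). These are worst-case results, and we have not tested the new inverse numerically.

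It remains open whether $1/\sigma_{\min}(R^n)$ is bounded by a fixed power of $N$, as the experiments in \cite{Rim26} suggest. The exponent $\log\log N$ arises because Thm.~\ref{thm:slice} gives a contraction only up to frequencies of order $1/\log N$, while Cor.~\ref{cor:H} gives a polynomial bound only above a fixed frequency. A better exponent calls for a different treatment of the frequencies in between.

\end{document}
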